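\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\term}[1]{\textbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem Statement}
\newtheorem{example}{Example}

\title{On the Maximum Number of Physical Load Flow Solutions\\ for a Given Network Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The number of complex solutions of the load flow equations is governed by the
adjacency polytope bound $\mu_G$ of the network. What engineers need is the
number of physical solutions, whose maximum $\nu_G$ is far less understood.
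This paper determines $\nu_G$, for every topology, up to a constant factor per
loop. If $G$ has $n+1$ buses, $\beta$ independent loops and $\tau$ spanning
trees, then
\[
  9^{-\beta}\,2^n\tau \;\le\; \nu_G \;\le\; \mu_G \;\le\; 2^n\tau .
\]
Thus the physical and complex counts have the same order of magnitude on all
networks with a bounded number of loops. We also prove, with no restriction on
the loops, that $\log(\nu_G/2^n)$ and $\log(\mu_G/2^n)$ agree up to an absolute
constant factor. The lower bounds are realized by lossless networks.
\end{abstract}

\section{Introduction}

The steady states of an alternating current power network are the solutions of
its load flow equations. There may be many of them, and those other than the
operating point enter the assessment of stability. One can search for them by
tracing real curves \cite{MaThorp,LesieutreWu}, or find them all by computing
every complex solution of a polynomial system with a homotopy method and
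discarding the non-physical ones.

Chen and Mehta \cite{ChenMehta} showed how the cost of the second approach
depends on the network: the number of complex solutions is at most the
normalized volume of the \emph{adjacency polytope}. The problem they began with,
however, was the maximum number of \emph{physical} solutions. They left it open,
and asked when the physical count can be of the same order of magnitude as the
complex count.

The goal of this paper is to compare the two maxima on every graph.
Sec.~\ref{sec:form} states the problem and reviews earlier work.
Sec.~\ref{sec:upper} bounds the complex count in terms of spanning trees.
Secs.~\ref{sec:mixed} and \ref{sec:lower} construct physical solutions from
spanning trees and prove the main result, Theorem~\ref{thm:main}.
Sec.~\ref{sec:dense} treats networks with many loops, and Sec.~\ref{sec:homotopy}
draws the consequence for homotopy methods. Sec.~\ref{sec:cases} gives examples,
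and Sec.~\ref{sec:end} describes what remains open.

\section{Algebraic formulation}\label{sec:form}

Let $G=(B,E)$ be a connected simple graph on the buses $B=\{0,1,\dots,n\}$. Its
edges are called lines. We write $\beta=\beta(G)=|E|-n$ for the number of
independent loops and $\tau(G)$ for the number of spanning trees. For
$U\subseteq B$, the set $N[U]$ consists of $U$ and its neighbors.

We use the model of \cite{ChenMehta}. An admittance matrix on $G$ is a complex
matrix $Y$ whose nonzero entries are those on the diagonal and on the lines.
Given complex injections $S_i$ and the reference voltage $v_0=1$, the load flow
equations are
\begin{equation}\label{eq:lf}
  v_i\,(Yv)_i^*=S_i,\qquad i=1,\dots,n,
\end{equation}
where $*$ denotes conjugation. By a \term{physical solution} we mean a solution
at which all $v_i\ne0$ and the real $2n\times2n$ Jacobian is invertible. Such
solutions are isolated and persist under small changes of $Y$ and $S$. By Sard's
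theorem, for almost all $S$ every solution is of this kind.

\begin{problem}\label{prb}
Given $G$, what is the maximum $\nu_G$, over all $Y$ and $S$, of the number of
physical solutions of \eqref{eq:lf}?
\end{problem}

Regarding $v$ and $v^*$ as independent unknowns turns \eqref{eq:lf} and its
conjugate into a polynomial system. It has at most $\binom{2n}{n}$ isolated
solutions \cite{BB,LSY}. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$,
and let $e_0=0$. The \term{adjacency polytope (AP) bound} $\mu_G$ is the
normalized volume of the convex hull of the points $(e_i,e_j)$ with $i=j$ or
$ij\in E$. It bounds the number of isolated complex solutions with nonzero
coordinates \cite{ChenMehta}, and it is the generic number of them
\cite{ChenMehta,Chen}. In particular $\nu_G\le\mu_G$.

Much less is known in the other direction. The value $2^n$, which is $\mu_G$ for
a tree, was once believed to be the maximum in general; see \cite{MMN} for the
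history. Three-bus networks can in fact have six solutions \cite{TS,KW}. For
four buses with fixed voltage magnitudes, numerical searches have produced 16
and then 18 solutions \cite{MNMH,LZBL}. The closest result on an infinite family
is due to Lindberg, Zachariah, Boston and Lesieutre \cite{LZBL}. They showed
that a ring with fixed voltage magnitudes can attain the complex bound of
\cite{CDM} for that model. Their count is smaller than $\mu_G$ by a factor of
order $\sqrt n$.

\section{The Maximum Number of Physical Solutions}

\subsection{Solution bound via spanning trees}\label{sec:upper}

For $a\in\Z^B$ write $a(U)=\sum_{i\in U}a_i$. A vector $a\in\Z_{\ge0}^B$ is
\term{draconian} if $a(B)=n$ and $a(U)\le|N[U]|-1$ for every nonempty
$U\subseteq B$. We use the following result, which rests on Postnikov's work on
root polytopes \cite{Postnikov}.

\begin{theorem}[{Davis and Chen \cite[Theorems 8 and 13]{DavisChen}}]\label{thm:dc}
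The AP bound $\mu_G$ is the number of draconian vectors. It is multiplicative
over the blocks of $G$. In particular, deleting a bus of degree one halves it.
\end{theorem}

We count draconian vectors by separating them modulo a lattice. The idea is akin
to the use of break divisors as representatives modulo the Laplacian lattice
\cite{ABKS}.

\begin{lemma}\label{lem:pack}
Partition $B$ into parts $C_0,\dots,C_r$, and let $G'$ be the multigraph obtained
by shrinking each part to a vertex. As $a$ ranges over the draconian vectors,
$(a(C_0),\dots,a(C_r))$ takes at most $2^r\tau(G')$ values.
\end{lemma}

\begin{proof}
Let $a,a'$ be draconian. Let $\emptyset\ne U\ne B$, and let $m$ be the number of
lines leaving $U$. Then $a(U)\le|U|+m-1$, while
\[
  a'(U)=n-a'(B\setminus U)\ge n-(n+1-|U|+m-1)=|U|-m .
\]
Hence $a(U)-a'(U)<2m$.

Let $L$ be the Laplacian of $G'$. By the matrix-tree theorem, $2L\Z^{r+1}$ has
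index $2^r\tau(G')$ among the integer vectors with sum zero. Suppose that the
vectors of part sums of $a$ and $a'$ differ by $2Lx\ne0$, with $x\in\Z^{r+1}$.
Then $x$ is not constant. Let $U$ be the union of the parts on which $x$ is
largest. Along every line leaving $U$, the value of $x$ drops by at least one.
So $a(U)-a'(U)\ge2m$, a contradiction. Distinct values therefore lie in distinct
cosets.
\end{proof}

Taking all parts to be single buses gives our upper bound.

\begin{theorem}\label{thm:upper}
For every connected graph, $\mu_G\le2^n\tau(G)$.
\end{theorem}

\subsection{Lossless networks with generator buses}\label{sec:mixed}

We call $Y$ \term{lossless} if $Y=-\ii A$ with $A$ Hermitian. This describes
inductive lines with phase shifters, together with reactive shunts. Equation
\eqref{eq:lf} then reads $v_i^*(Av)_i=s_i$, where $s_i=\ii S_i^*$. It is
convenient to allow buses of fixed voltage magnitude as well.

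\begin{definition}
A \term{mixed system} on $G$ is given by a Hermitian matrix $A$ that vanishes off
the diagonal and the lines, and may also vanish on them. We set $v_0=1$, and
each other bus is either
\begin{itemize}[nosep]
\item a \term{load}, with the equation $v_i^*(Av)_i=s_i$, or
\item a \term{generator}, with the equations $|v_i|^2=1$ and
      $\im\bigl(v_i^*(Av)_i\bigr)=p_i$.
\end{itemize}
Physical solutions are defined as before. Let $\lambda_G$ be their maximum number
over all mixed systems on $G$.
\end{definition}

By definition, $\lambda_H\le\lambda_G$ for every connected spanning subgraph $H$.
Generators give no additional freedom, since a generator is the limit of a load
with a large shunt.

\begin{lemma}\label{lem:mixed}
There are a lossless admittance matrix on $G$ and injections for which
\eqref{eq:lf} has at least $\lambda_G$ physical solutions. Hence
$\lambda_G\le\nu_G$.
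\end{lemma}

\begin{proof}
Turn each generator $i$ into a load with $s_i=1/\delta+\ii p_i$, and add
$1/\delta$ to $A_{ii}$. The imaginary part of its equation is unchanged. The real
part, multiplied by $\delta$, is
\[
  |v_i|^2-1+\delta\re\bigl(v_i^*(Av)_i\bigr)=0 ,
\]
with the original $A$. By the implicit function theorem, any finite set of
physical solutions of the mixed system persists for small $\delta>0$. It also
survives a small Hermitian perturbation that makes all the required entries
nonzero.
\end{proof}

A network can be grown by attaching new generators in three ways. The old buses
to which they are joined need not be distinct.
\begin{itemize}[nosep]
\item A \term{leaf} is one new bus joined to an old bus.
\item An \term{ear} is two adjacent new buses, each joined to an old bus.
\item A \term{star with $d\ge1$ legs} is a new center joined to $d$ further new
      buses, the legs, each of which is joined to an old bus.
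\end{itemize}

\begin{lemma}\label{lem:attach}
With suitable parameters, attaching a leaf multiplies the number of physical
solutions of a mixed system by at least $2$. If the system has no loads, an ear
multiplies it by at least $6$, and a star with $d$ legs multiplies it by at least
$2^{d+1}\sqrt{1+d}/12$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Physical solutions from spanning trees}\label{sec:lower}

The main construction places a load with a tiny reactive injection between two
generators of equal voltage magnitude. For small flows this device has four
states. Three are rigid: they fix the angle across the device and transmit any
flow. The fourth is soft: the angle sweeps the whole circle as the flow varies.
The soft devices lead to a concave maximization problem on each chamber of an
arrangement. That step is a periodic form of Varchenko's argument on critical
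points of products of linear functions \cite{Varchenko}.

\begin{theorem}\label{thm:links}
Let $W$ be a set of pairwise nonadjacent non-reference buses of degree two. Let
$t$ be the number of sets $F\subseteq W$ such that $|F|=\beta$ and $G-F$ is a
tree. Then $\lambda_G\ge2^{n-\beta}\,t$.
\end{theorem}

\begin{proof}
Make the buses of $W$ loads, and all other non-reference buses generators with
$p_i=0$. Write $v_x=e^{\ii\theta_x}$ for $x\notin W$, with $\theta_0=0$.

Define a multigraph $K$ on $B\setminus W$. It has a \emph{plain edge} for each
line of $G-W$, and a \emph{link} between the two neighbors of each $w\in W$.
Orient its edges. Choose real numbers $\alpha_e$ such that no signed sum around a
cycle of $K$ lies in $\pi\Z$. For $e=(x,y)$ put
$\phi_e=\theta_y-\theta_x+\alpha_e$.

For a plain edge set $A_{xy}=-e^{\ii\alpha_e}$. For the link through $w$ set
\[
  A_{ww}=1,\qquad A_{wx}=-1,\qquad A_{wy}=-e^{\ii\alpha_e},\qquad s_w=\epsilon^2 .
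\]
Complete $A$ by Hermitian symmetry and zeros.

\emph{Step 1: the equations.}
On a link, choose locally a real representative $\phi$ of $\phi_e$. Put
$c=\cos(\phi/2)$ and $v_w=(\xi+\ii\eta)\,e^{\ii(\theta_x+\phi/2)}$. The equation
at $w$ becomes
\begin{equation}\label{eq:link}
  \eta c=0,\qquad \xi^2+\eta^2-2\xi c=\epsilon^2 .
\end{equation}
Up to multiples of $\eta c$, an edge $e$ contributes $-f_e$ to the equation at
its tail and $f_e$ to the equation at its head. Here $f_e=\sin\phi_e$ on a plain
edge and $f_e=\xi\sin(\phi/2)$ on a link.

For $\epsilon>0$, introduce unknowns $J_e$ through the equations
$f_e=\epsilon^2J_e$. The generator equations then say that the flow $J$ is
conserved at every vertex of $K$ other than $0$.

\emph{Step 2: the states of an edge.}
The real curve \eqref{eq:link} contains the following branches.
\begin{enumerate}[label=(\roman*),nosep]
\item Near $\phi=0$, take $\eta=0$ and $\xi=c+\sqrt{c^2+\epsilon^2}$. The
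  remaining equation is $\xi\sin(\phi/2)=\epsilon^2J$. At $\epsilon=0$ it becomes
  $\sin\phi=0$.
\item Near $\phi=\pi$, take $\xi=\epsilon^2J$ and
  $\eta=\pm\epsilon\sqrt{1-\epsilon^2J^2}$. The remaining equation is $\phi=\pi$.
  These are two branches.
\item For $|\phi|<\pi$, take $\eta=0$ and $\xi=c-\sqrt{c^2+\epsilon^2}$. The
  remaining equation is $J=-\sin(\phi/2)\big/\bigl(c+\sqrt{c^2+\epsilon^2}\bigr)$.
  At $\epsilon=0$ it becomes $J=-\frac12\tan(\phi/2)$.
\end{enumerate}
For $\epsilon>0$ the Jacobian of \eqref{eq:link} has rank two on each branch.
Indeed, its minor in $(\xi,\eta)$ is $\pm2c(\xi-c)\ne0$ in (i) and (iii), and its
minor in $(\phi,\eta)$ is $\pm\eta^2\ne0$ in (ii). So eliminating $\xi$ and
$\eta$ preserves nonsingularity. It leaves one equation in $(\phi,J)$ that is
smooth at $\epsilon=0$.

Call the three states in (i) and (ii) \emph{rigid}, and the state (iii)
\emph{soft}. A plain edge, with the equation $\sin\phi=\epsilon^2J$, has two rigid
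states, near $\phi=0$ and $\phi=\pi$.

\emph{Step 3: the limit system.}
Choose a forest $\mathcal R$ of $K$ that contains all plain edges. Choose a rigid
state for each of its edges, and make the other links soft. Set $\epsilon=0$.

The rigid equations fix the angle differences within each tree of $\mathcal R$.
This leaves one free angle for each of the $d$ trees that do not contain $0$,
counting isolated vertices as trees. Sum the conservation equations over each
such tree. The resulting $d$ equations say that the free angles form a critical
point of
\[
  \Psi=\sum_{e\text{ soft}}\log\bigl|\cos(\phi_e/2)\bigr| .
\]
The other conservation equations form an invertible triangular system for the
$J_e$ with $e\in\mathcal R$. Thus each nondegenerate critical point of $\Psi$
gives a nonsingular solution of the limit system.

Consider the walls $\phi_e\in\pi+2\pi\Z$, for $e$ soft, in the space $\R^d$ of
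free angles. Since $K/\mathcal R$ is connected, their normals span $\R^d$. Hence
every chamber is bounded, and $\Psi$ has a negative definite Hessian on it. As
$\Psi\to-\infty$ at the walls, each chamber has exactly one critical point.

By the choice of the $\alpha_e$, the walls through any point form a forest in
$K/\mathcal R$. For the same reason, no soft edge with both ends in one tree has
$\phi_e\in\pi+2\pi\Z$. So the arrangement is simple, and its vertices modulo
$2\pi\Z^d$ correspond bijectively to the spanning trees of $K/\mathcal R$. For a
generic linear function on $\R^d$, each chamber has one lowest vertex, and each
vertex is the lowest vertex of exactly one chamber. There are therefore
$\tau(K/\mathcal R)$ critical points modulo $2\pi\Z^d$.

\emph{Step 4: the count.}
All these solutions persist for small $\epsilon>0$. Their voltages are nonzero.
They are also distinct, because the voltages determine the states: $|v_w|$ has
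order $1$, $\epsilon$ and $\epsilon^2$ in (i), (ii) and (iii), and the sign in
(ii) can be read from $v_w/v_x$.

The solutions are indexed by a spanning tree $T$ of $K$ containing all plain
edges, together with a state for each edge of $T$. There are two states for a
plain edge, which is one line, and four for a link, which is two lines. The trees
$T$ correspond to the sets $F$ in the statement, and $G-F$ has $n-\beta$ lines.
The total is $2^{n-\beta}t$.
\end{proof}

\begin{example}
Take a ring of $2m$ buses with every other bus a load. If $j$ of the $m$ links
are soft, their angles add up to a monotone function of the circulating flow,
whose range has length $2\pi j$. So the ring closes up in $j$ ways. The total is
$\sum_j\binom mj3^{m-j}j=m4^{m-1}$, as the theorem predicts.
\end{example}

\begin{theorem}\label{thm:main}
For every connected graph $G$,
\[
  9^{-\beta}\,2^n\tau(G)\;\le\;\lambda_G\;\le\;\nu_G\;\le\;\mu_G\;\le\;2^n\tau(G).
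\]
\end{theorem}

\begin{proof}
Only the first inequality remains to be proved. Deleting a non-reference bus of
degree one changes neither $\beta$ nor $\tau$. By Lemma~\ref{lem:attach}, we may
therefore assume that there is no such bus and that $\beta\ge1$.

Call bus $0$ and the buses of degree at least three \emph{junctions}. Since
$\sum_i(\deg i-2)=2\beta-2$, there are at most $2\beta$ junctions. They cut $G$
into \emph{threads}, which are paths, possibly closed, between junctions. Let
thread $e$ have $\ell_e$ lines. Then
\[
  \tau(G)=\sum_{\mathcal F}\prod_{e\in\mathcal F}\ell_e ,
\]
where $\mathcal F$ runs over the sets of $\beta$ threads whose complement is a
spanning tree on the junctions. Each complement has fewer than $2\beta$ threads.

Let $W$ contain the first, third, fifth, \dots\ interior buses of each thread.
Thread $e$ contributes $\lfloor\ell_e/2\rfloor$ of them. Let $E_1$ be the set of
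threads of length one. For $D\subseteq E_1$, Theorem~\ref{thm:links} applied to
$G-D$ gives
\[
  \lambda_G\ \ge\ 2^n\sum_{\mathcal F:\ \mathcal F\cap E_1=D}\ \
  \prod_{e\in\mathcal F\setminus D}\frac{\lfloor\ell_e/2\rfloor}{2}.
\]
If $G-D$ is disconnected, the sum is empty and the inequality is trivial.

Average over $D$, including each element of $E_1$ independently with probability
$1/6$. Since $\lfloor\ell/2\rfloor/2\ge\ell/6$ for $\ell\ge2$,
\[
  \lambda_G\ \ge\ 2^n\Bigl(\frac56\Bigr)^{2\beta}
  \sum_{\mathcal F}\prod_{e\in\mathcal F}\frac{\ell_e}{6}
  \ =\ \Bigl(\frac{25}{216}\Bigr)^{\beta}2^n\tau(G).
\]
Finally, $216/25<9$.
\end{proof}

\subsection{Networks with many loops}\label{sec:dense}

When $\beta$ is comparable with $n$, the lower bound of Theorem~\ref{thm:main}
can fall below the tree value $2^n$. The effect of topology is measured by the
ratios $\nu_G/2^n$ and $\mu_G/2^n$. The next theorem compares them on all graphs.
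We have not tried to optimize the constant.

\begin{theorem}\label{thm:power}
There is an absolute constant $\gamma>0$ such that, for every connected graph,
\[
  \Bigl(\frac{\mu_G}{2^n}\Bigr)^{\gamma}\ \le\ \frac{\lambda_G}{2^n}\ \le\
  \frac{\nu_G}{2^n}\ \le\ \frac{\mu_G}{2^n}.
\]
One may take $\gamma=1/1600$.
\end{theorem}

\begin{proof}
Put $\rho=\lambda_G/2^n$ and $\kappa=\mu_G/2^n$. For a tree, $\kappa=1\le\rho$.
By Theorem~\ref{thm:dc} and Lemma~\ref{lem:attach}, we may assume that $G$ has a
cycle and that all non-reference buses have degree at least two.

Consider all ways to build a spanning subgraph of $G$ from bus $0$ by attaching
leaves and ears. Let $k$ be the largest possible number of ears.
Lemma~\ref{lem:attach} gives
\begin{equation}\label{eq:ears}
  \rho\ge(3/2)^k .
\end{equation}
We will find a set of $O(k)$ buses outside which $G$ is simple to describe.

\emph{Step 1: disjoint paths give ears.}
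Let $0\in X\subseteq B$. An \emph{$X$-path} is a path in $G-X$ with at least two
buses, both of whose ends have a neighbor in $X$. We claim that there are at most
$k+|X|$ pairwise disjoint $X$-paths.

Given such a family, build the network so that each of its paths is added in one
go. If both ends of a missing path have a neighbor already present, add the path
as leaves followed by one ear. Otherwise add any available leaf. If that leaf lies
on one of the paths, also add as leaves the rest of the path and, where missing, a
neighbor in $X$ of each end. This brings in a new bus of $X$. So at most $|X|$
paths fail to give an ear, which proves the claim.

\emph{Step 2: a decomposition of $G$.}
Build the network greedily, attaching an ear whenever one is available and a leaf
otherwise. Bus $0$ and the leaves induce a forest. Indeed, suppose that one of
them, $y$, has two earlier neighbors $x',x$ of the same kind, in this order. Then
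$\{x,y\}$ was an available ear when $x$ was added as a leaf, which is impossible.
Since $G$ has a cycle, $k\ge1$. Let $X_0$ consist of bus $0$ and the buses in ears.
Then $|X_0|\le3k$, and $G-X_0$ is a forest.

In a forest, a family of paths can be met by as many vertices as there are members
in a largest disjoint subfamily. To see this, root the forest, choose a path whose
top vertex is deepest, select that vertex, discard the paths through it, and
repeat. By Step 1, at most $4k$ buses therefore meet all $X_0$-paths. Adding them
to $X_0$ gives a set $X_1$ with $|X_1|\le7k$.

Each component of $G-X_1$ has at most one bus adjacent to $X_0$. A component with
two or more buses is a tree, and a path between two of its end vertices is an
$X_1$-path. So there are at most $8k$ such components. Add their buses adjacent to
$X_0$ to $X_1$, and call the result $X$. Then $|X|\le15k$.

Let $I$ be the set of isolated vertices of $G-X$, and let $R=B\setminus(X\cup I)$.
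By Step 1 again, $G[R]$ has at most $16k$ components. No bus of $R$ is adjacent to
$X_0$, so the lines between $R$ and $X$ lie in the forest $G-X_0$. Contracting the
components of $G[R]$ shows that there are at most $16k+15k=31k$ such lines.

Each bus of $I$ has at least two neighbors, all in $X$. Assign each $w\in I$ to a
neighbor $h(w)$, and let $y_x$ be the number of buses assigned to $x$. Choose $h$
to maximize
\[
  \Pi=\prod_{x\in X}(1+y_x).
\]
Reassigning one bus cannot increase $\Pi$. Hence
\begin{equation}\label{eq:bal}
  y_{h(w)}\le1+y_x\qquad\text{for every neighbor $x$ of $w\in I$}.
\end{equation}

\emph{Step 3: an upper bound on $\kappa$.}
We count separately the restrictions of a draconian vector $a$ to $R$, $X$ and $I$.

For $R$, apply Lemma~\ref{lem:pack}, taking as parts the single buses of $R$ and
the components of $G[X\cup I]$. There are at most $|R|+|X|$ parts. Let $H$ consist
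of a spanning tree of each of these components and all lines meeting $R$. Then $H$
is a connected spanning subgraph, $\tau(G')\le\tau(H)$, and $\beta(H)\le31k$.
Theorem~\ref{thm:main} gives $\tau(H)\le9^{31k}\rho$. So $a|_R$ takes at most
$2^{|R|+|X|-1}\,9^{31k}\rho$ values.

For $X$, Hall's theorem gives disjoint sets $P_x\subseteq N[\{x\}]$ with
$|P_x|=a_x$. Put $t_x=(1+y_x)/(2+y_x)\ge1/2$. If $w\in P_x\cap I$, then
\eqref{eq:bal} gives $t_x\ge y_{h(w)}/(1+y_{h(w)})$. At most $46k$ buses of $N[X]$
lie outside $I$, so
\[
  \prod_{x\in X}t_x^{a_x}\ \ge\ 2^{-46k}\prod_{w\in I}\frac{y_{h(w)}}{1+y_{h(w)}}
  \ \ge\ 2^{-46k}e^{-|X|}.
\]
The sum of the left side over all of $\Z_{\ge0}^X$ is
$\prod_x(2+y_x)\le2^{|X|}\Pi$. So $a|_X$ takes at most $2^{46k}(2e)^{|X|}\Pi$
values.

For $I$, put $b_w=\max(a_w-1,0)$. Each $b$ arises from at most $2^{|I|}$
restrictions $a|_I$. For $U$ in the support of $b$, the draconian inequality gives
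$b(U)\le|N[U]\setminus U|$. By Hall's theorem there are disjoint sets
$P_w\subseteq X$ of neighbors of $w$ with $|P_w|=b_w$. Put $u_w=1/(1+y_{h(w)})$.
By \eqref{eq:bal},
\[
  \prod_{w\in I}u_w^{b_w}\ \ge\ \prod_{x\in X}\frac1{2+y_x}\ \ge\ \frac1{2^{|X|}\Pi}.
\]
The sum of the left side over $\Z_{\ge0}^I$ is $\prod_w(1+1/y_{h(w)})\le e^{|X|}$.
So $a|_I$ takes at most $2^{|I|}(2e)^{|X|}\Pi$ values.

Multiplying the three counts, and using $n=|R|+|X|+|I|-1$, we obtain
\begin{equation}\label{eq:kappa}
  \kappa\ \le\ 9^{31k}\,2^{46k}(2e)^{30k}\rho\,\Pi^2\ \le\ e^{151k}\rho\,\Pi^2 .
\end{equation}

\emph{Step 4: a lower bound on $\rho$.}
Let $T$ be a minimal subtree of $G$ containing $X$, rooted at $0$. Each bus of $I$
in $T$ has a child in $X$, so there are at most $|X|$ of them. Regard every other
$w\in I$ as an edge from $h(w)$ to a second neighbor of $w$. This defines a
multigraph $M$ on $X$, whose degrees satisfy
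\[
  \prod_x(1+d_x)\ge2^{-|X|}\Pi .
\]

Order $X$, starting with $0$. Call a bus \emph{available} if it is joined to a bus
already chosen by an edge of $M$, or by a path of $T$ with no interior bus in $X$.
Always choose an available bus with the largest $d_x$. Let $d_x^-$ be the number
of edges of $M$ from $x$ to earlier buses, and put $g(d)=\log(1+d)$. We claim that
\begin{equation}\label{eq:charge}
  \sum_xg(d_x)\le3\sum_xg(d_x^-).
\end{equation}
Give each edge end at $x$ the weight $g(d_x)/d_x$. The total weight is the left
side of \eqref{eq:charge}. Note that $g(d)/d$ is decreasing. Fix $z$, and divide
the ends of its $d_z^-$ backward edges into three groups.
\begin{itemize}[nosep]
\item The ends at $z$ weigh at most $g(d_z^-)$ in total, since $d_z\ge d_z^-$.
\item The $m$ ends at the earliest neighbor of $z$ weigh at most $g(m)\le g(d_z^-)$.
\item Any other earlier neighbor $x$ was chosen while $z$ was available, so
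      $d_x\ge d_z$. These ends also weigh at most $g(d_z^-)$ in total.
\end{itemize}
Summing over $z$ proves \eqref{eq:charge}.

Now build the network in this order. If $d_x^-\ge1$, attach $x$ as the center of a
star whose legs are its backward edges. Otherwise reach $x$ by leaves along $T$.
At the end, attach all remaining buses as leaves. Lemma~\ref{lem:attach} and
\eqref{eq:charge} give
\[
  \rho\ \ge\ 12^{-|X|}\prod_x(1+d_x^-)^{1/2}\ \ge\
  12^{-|X|}\bigl(2^{-|X|}\Pi\bigr)^{1/6}.
\]
Thus $\Pi^2\le(2\cdot12^6)^{30k}\rho^{12}\le e^{469k}\rho^{12}$. Together with
\eqref{eq:kappa} and \eqref{eq:ears}, this yields
$\kappa\le e^{620k}\rho^{13}\le\rho^{1600}$.
\end{proof}

\subsection{Implications for homotopy methods}\label{sec:homotopy}

The polyhedral homotopy described in \cite{ChenMehta} tracks at most $\mu_G$
paths. By Theorem~\ref{thm:main}, every topology has a nonempty open set of
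parameters with at least $9^{-\beta}\mu_G$ physical solutions. On that set, any
method that lists all physical solutions must produce at least this many outputs.
For networks with a bounded number of loops, the path count of the polyhedral
homotopy is therefore optimal in the worst case up to a constant factor, even when
only physical solutions are wanted.

\section{Solution counts for certain power networks}\label{sec:cases}

\subsection{Rings}

For a ring with $N=|B|$ buses, $\mu_G=N2^{N-2}$ \cite{DavisChen}.
Theorem~\ref{thm:links} gives
\[
  \nu_G\ \ge\ \lfloor N/2\rfloor\,2^{N-2}.
\]
For even $N$, at least half of the complex solutions can thus be physical. The
earlier lower bound $N\binom{N-1}{\lfloor(N-1)/2\rfloor}$ of \cite{LZBL} carries
over to \eqref{eq:lf} by Lemma~\ref{lem:mixed}. It is better for small rings, but
it is a vanishing fraction of $\mu_G$ as $N$ grows. See Table~\ref{tab}.

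\begin{table}[ht]
\centering\small
\begin{tabular}{lrrrrr}
\toprule
$|B|$ & 6 & 10 & 12 & 20 & 30\\ \midrule
Lower bound from \cite{LZBL} & 60 & 1260 & 5544 & 1847560 & 2326762800\\
Theorem~\ref{thm:links} & 48 & 1280 & 6144 & 2621440 & 4026531840\\
AP bound & 96 & 2560 & 12288 & 5242880 & 8053063680\\ \bottomrule
\end{tabular}
\caption{Bounds on the maximum number of physical solutions for rings.}\label{tab}
\end{table}

\subsection{Meshes of long feeders}

Let $H$ be any connected graph with $\beta$ independent loops. Replace each of its
edges by a feeder of $\ell$ lines, with $\ell$ even. The resulting graph has
$\tau(G)=\ell^\beta\tau(H)$. Theorems~\ref{thm:links} and \ref{thm:upper} give
\[
  2^n(\ell/4)^\beta\,\tau(H)\ \le\ \nu_G\ \le\ \mu_G\ \le\ 2^n\ell^\beta\,\tau(H).
\]
So the ratio of $\log(\nu_G/2^n)$ to $\log(\mu_G/2^n)$ tends to $1$ as
$\ell\to\infty$, uniformly over all $H$ that contain a cycle.

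\section{Conclusion and Outlook}\label{sec:end}

We have answered Problem~\ref{prb} for every topology up to a factor $9^\beta$, in
terms of the number of spanning trees, which is a single determinant. We have also
shown that whenever topology raises the complex count above the tree value, it
raises the maximum physical count by a fixed power of the same factor.

These results do not decide for which graphs $\nu_G=\mu_G$. A factor of about two
remains even for rings, and the exponential growth rate of $\nu_G$ for complete
graphs is not determined. The exponent in Theorem~\ref{thm:power} is surely far
from the best possible. Finally, our constructions use phase shifters and large
shunts, so they describe the worst case over all parameters. It would be valuable
to know how much smaller the maximum becomes when the parameters are confined to
ranges met in practice.

\appendix
\section{The attachment lemma}\label{app}

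\begin{proof}[Proof of Lemma~\ref{lem:attach}]
Give each new line an entry $-\delta e^{\ii\alpha}$, and each new generator an
injection proportional to $\delta$. Divide the new power equations by $\delta$.
At $\delta=0$ the old equations do not involve the new voltages, so the Jacobian
is block triangular. It therefore suffices to count the nonsingular solutions of
the new equations over each old solution. New injections and phase shifts are zero
unless stated otherwise.

\emph{Leaf.} The equation says that the new voltage is a real multiple of a given
nonzero voltage. It has two nonsingular solutions on the unit circle.

\emph{Ear.} This is the classical count for three buses \cite{TS,BB}. The angles
across the three new lines satisfy
\[
  \sin\phi_1=\sin\phi_2=\sin\phi_3,\qquad
  \phi_1+\phi_2+\phi_3\equiv\Phi\pmod{2\pi},
\]
where $\Phi$ depends on the old solution. Choose one phase shift so that
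$\cos\Phi\ne0$ at every old solution. There are three solutions with all $\phi_i$
equal, and three that are permutations of $(\Phi-\pi,\Phi-\pi,-\Phi)$. Up to sign,
the Jacobian is $\sum_{i<j}\cos\phi_i\cos\phi_j$. It equals $3\cos^2\phi_1>0$ on
the first three solutions and $-\cos^2\Phi<0$ on the others.

\emph{Star.} Let $\theta$ be the angle of the center and $\varphi_i$ that of leg
$i$. Let $\psi_i$ be the angle of the old neighbor of leg $i$, plus a phase shift.
Choose the shifts so that the $\psi_i$ are distinct modulo $2\pi$ at every old
solution. The equations are
\[
  2\cos\frac{\theta-\psi_i}{2}\,
  \sin\Bigl(\frac{\theta+\psi_i}{2}-\varphi_i\Bigr)=0\quad(1\le i\le d),
  \qquad \sum_{i=1}^d\sin(\varphi_i-\theta)=p,
\]
where $p$ is set by the injection at the center.

Fix $j$ and take $\theta=\psi_j+\pi$, which solves equation $j$. For $i\ne j$ take
$\varphi_i\equiv(\theta+\psi_i)/2\pmod\pi$. This gives $2^{d-1}$ choices. The last
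equation becomes
\[
  \sin(\varphi_j-\theta)=p-\sigma,\qquad
  \sigma=\sum_{i\ne j}\pm\sin\frac{\psi_i-\theta}{2}.
\]
If $|p-\sigma|<1$, it has two solutions, both with $\cos(\varphi_j-\theta)\ne0$.
They are nonsingular, because the Jacobian is triangular with nonzero diagonal:
equation $j$ determines $\theta$, equation $i\ne j$ then determines $\varphi_i$,
and the last equation determines $\varphi_j$.

By Chebyshev's inequality, $|\sigma|\le2\sqrt d$ for at least three quarters of
the sign choices. Let $p$ be uniform on $[-3\sqrt d,3\sqrt d]$. For each such
choice, $|p-\sigma|<1$ has probability $1/(3\sqrt d)$. So the expected number of
solutions over each old solution is at least
\[
  d\cdot2^{d-1}\cdot\frac34\cdot\frac{2}{3\sqrt d}
  \ =\ 2^{d+1}\frac{\sqrt d}{8}\ \ge\ 2^{d+1}\frac{\sqrt{1+d}}{12}.
\]
Some value of $p$ attains at least the expected total over all old solutions.
\end{proof}

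\end{document}
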